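# A Short Proof of the Risk Bound for the Conditional Mode in Frontier Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the risk bound of Horrace, Jung and Yang (2022) for the normal-exponential conditional mode estimator of technical inefficiency. As in their paper, the composed errors are treated as observed, the noise is normal with known variance $\sigma_v^2$, and the threshold is $\sigma_v(2\log n)^{1/2}$ for $n\ge2$ firms. The estimation error is the minimum of two numbers, and the bound follows by taking the expectation of one elementary inequality. The proof needs no Stein's lemma, derivative of the risk or normal tail integral. It lowers their factor $2\log n+3/2$ to $2\log n+1$, and gives a smaller remainder that does not depend on the inefficiencies. For independent normal noise, we also prove directly that the factor $2\log n$ is asymptotically optimal over nonnegative inefficiencies.

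**JEL No.:** C14, D24.

**Keywords:** Stochastic Frontier Model, Conditional Mode, Soft Thresholding, Oracle Inequality, Minimax Optimality.

## 1 Introduction

Consider the stochastic frontier model of Aigner et al. (1977) and Meeusen and van den Broeck (1977),

$$y_i=X_i'\beta+\varepsilon_i,\qquad \varepsilon_i=v_i-u_i,\qquad i=1,\dots,n, \tag{1}$$

in which $v_i\sim N(0,\sigma_v^2)$ is noise and $u_i\ge0$ is the inefficiency of firm $i$. One of the estimators of $u_i$ proposed by Jondrow et al. (1982) is the mode of its distribution given $\varepsilon_i$. When inefficiency is exponential with mean $\sigma_u$, this mode is

$$\hat u_i^m(\lambda)=[-\varepsilon_i-\lambda]_+,\qquad \lambda=\sigma_v^2/\sigma_u, \tag{2}$$

where $[z]_+=\max(z,0)$. Throughout, $\varepsilon_i$ is treated as observed and the scale parameters as known.

Horrace, Jung and Yang (2022, hereafter HJY) interpret (2) as a one-sided soft-thresholding rule. Their main theorem (their Theorem 2) concerns the risk $R(\hat{\boldsymbol u})=E\sum_i(\hat u_i-u_i)^2$ at a fixed vector $\boldsymbol u\in[0,\infty)^n$. For $n\ge2$ and $\lambda_n=\sigma_v(2\log n)^{1/2}$, it states that

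$$R(\hat{\boldsymbol u}^m(\lambda_n))\le\Big(2\log n+\frac32\Big)\Big(\sum_{i=1}^n\min(u_i^2,\sigma_v^2)+\kappa_n(\log n)^{-3/2}\Big), \tag{3}$$

with $\kappa_n=5\pi^{-1/2}(\sum_iu_i^2/n+\sigma_v^2)$. Their proof, adapted from Zou (2006), expands the risk by Stein's lemma, bounds several truncated moments, and constructs a quadratic majorant of the normal distribution function.

Bounds of this type go back to Donoho and Johnstone (1994), who study two-sided soft thresholding. The simplest earlier proof known to us is the one presented by Johnstone (2019, Chapter 8); see also Johnstone (1998). With unit noise variance, it writes the risk $r(\lambda,\mu)$ at mean $\mu\ge0$ as a sum of normal integrals and differentiates in $\mu$ to obtain $0\le\partial r/\partial\mu\le2\mu$. Integrating this inequality gives $r\le r(\lambda,0)+\mu^2$, and passing to the limit $\mu\to\infty$ gives $r\le1+\lambda^2$. A normal tail estimate then controls $r(\lambda,0)$. Jiang and Zhang (2013, Lemma 1) state a sharp form of the resulting bounds. Since (2) is the positive part of the two-sided rule, those bounds imply (3), with better constants. The contribution here is therefore the proof, and none of these results is used in it.

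Bounding the loss before taking expectations is also an established idea. Donoho (1995) does so when the noise does not exceed the threshold. Oymak and Hassibi (2013, Lemma 4.2) give a deterministic error bound for general proximal estimators. Applied to (2), it bounds the error by $|\lambda+v_i|$ when $u_i>0$ and by $[-\lambda-v_i]_+$ when $u_i=0$, but it does not by itself give the term $u_i^2$ in (3). Averkamp and Houdré (2003) study thresholding risk under non-normal noise.

This paper works with the exact error of (2),

$$u_i-\hat u_i^m(\lambda)=\min(u_i,\lambda+v_i), \tag{4}$$

which holds because $-\varepsilon_i-\lambda=u_i-(\lambda+v_i)$ and $a-[a-b]_+=\min(a,b)$. The identity is elementary and may well have been noticed before, but we have not seen the proof below in the literature. We draw three consequences from it. First, it recovers HJY's limit theorem for the normal-half normal and normal-exponential models. Second, and this is the main point, it proves a stronger form of (3) in a few lines. The minimum in the risk bound is already present in the error, so the cases of small and large $u_i$ need no separate treatment. Lastly, together with a short lower bound for independent normal noise, it gives near-minimax optimality of $\hat{\boldsymbol u}^m(\lambda_n)$ over all nonnegative inefficiencies.

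Section 2 treats the limiting distribution, Section 3 gives the risk bound and minimax optimality, and Section 4 concludes. The proofs are in the Appendix and can be read independently of the papers cited.

## 2 Formulation and Limiting Distribution of $\hat u^m$

We drop the firm index in this section and put $\sigma^2=\sigma_u^2+\sigma_v^2$. In the normal-half normal (NHN) model $u\sim|N(0,\sigma_u^2)|$, and in the normal-exponential (NE) model $u$ is exponential with mean $\sigma_u$. In both, $u$ is independent of $v$. The two conditional modes of Jondrow et al. (1982) have the common form

$$\hat u^m=c\,[-\varepsilon-\lambda]_+,\qquad (c,\lambda)=\begin{cases}(\sigma_u^2/\sigma^2,\ 0)&\text{(NHN)},\\ (1,\ \sigma_v^2/\sigma_u)&\text{(NE)}.\end{cases} \tag{5}$$

By (4), the error in either model is

$$u-\hat u^m=(1-c)u+c\min(u,\lambda+v). \tag{6}$$

The limits in HJY's Theorem 1 can be read from these two expressions.

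**Theorem 1 (HJY).** *Fix $\sigma_u>0$ and let $Z\sim N(0,1)$. In the NHN and NE models:*

1. *$\hat u^m\xrightarrow{p}u$ as $\sigma_v\to0$.*
2. *$(\hat u^m-u)/\sigma_v\xrightarrow{d}Z$ as $\sigma_v\to0$.*
3. *$\hat u^m\xrightarrow{p}0$ as $\sigma_v\to\infty$.*
4. *In the NHN model, $\sigma_v\hat u^m/\sigma_u^2\xrightarrow{d}[Z]_+$ as $\sigma_v\to\infty$.*

*The same limits hold conditionally on any value $u>0$.*

## 3 Risk and Minimax Optimality of the Mode Estimator

### 3.1 The Risk Bound

From now on the $u_i$ are arbitrary nonnegative constants, and $\lambda$ in (2) is any nonrandom threshold.

**Theorem 2.** *Let $u_i\ge0$ and $v_i\sim N(0,\sigma_v^2)$ for $i=1,\dots,n$, where $\sigma_v>0$ and the $v_i$ need not be independent. For every $\lambda>0$,*

$$R(\hat{\boldsymbol u}^m(\lambda))\le\sum_{i=1}^n\min(u_i^2,\lambda^2+\sigma_v^2)+\frac{2n\sigma_v^4}{\lambda^2}\exp\Big(-\frac{\lambda^2}{2\sigma_v^2}\Big). \tag{7}$$

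*In particular, for $n\ge2$ and $\lambda_n=\sigma_v(2\log n)^{1/2}$,*

$$R(\hat{\boldsymbol u}^m(\lambda_n))\le(2\log n+1)\sum_{i=1}^n\min(u_i^2,\sigma_v^2)+\frac{\sigma_v^2}{\log n}, \tag{8}$$

*and hence (3) holds.*

The two terms in (7) correspond to the two signs of the error (4). If $\lambda+v_i\ge0$, the estimator does not overstate inefficiency, and its loss is exactly $\min\{u_i^2,(\lambda+v_i)^2\}$. If $\lambda+v_i<0$, it overstates inefficiency by an amount that does not involve $u_i$. We bound the square of that amount by an exponential, in the manner of Chernoff (1952).

Normality enters only through $Ev_i=0$, $Ev_i^2\le\sigma_v^2$ and $Ee^{-sv_i}\le e^{s^2\sigma_v^2/2}$ for $s>0$. Theorem 2 therefore holds, with the same proof, for any noise with these three properties. Also, (7) covers the threshold $\lambda=\sigma_v^2/\sigma_u$ at every signal-to-noise ratio, in which case the last term is $2n\sigma_u^2\exp(-\sigma_v^2/(2\sigma_u^2))$.

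### 3.2 Near-Minimax Optimality

Following Donoho and Johnstone (1994), we measure an estimator by its largest risk relative to an ideal risk, with the supremum now taken over nonnegative vectors:

$$\rho_n(\hat{\boldsymbol u})=\sup_{\boldsymbol u\in[0,\infty)^n}\frac{R(\hat{\boldsymbol u})}{\sigma_v^2+\sum_{i=1}^n\min(u_i^2,\sigma_v^2)}. \tag{9}$$

HJY obtain near-minimax optimality by combining (3) with the result of Donoho and Johnstone that the corresponding minimax ratio over $\mathbb R^n$ is asymptotic to $2\log n$. Two further points are needed for a statement about (9). The upper bound must be uniform in $\boldsymbol u$, whereas $\kappa_n$ is unbounded; HJY assume a bounded second moment for this reason. The lower bound must hold on $[0,\infty)^n$, and restricting the parameter space could in principle reduce the minimax ratio. Inequality (8) settles the first point, and a direct argument settles the second.

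**Theorem 3.** *Let the $v_i$ be i.i.d. $N(0,\sigma_v^2)$ with $\sigma_v>0$ known. Then $\rho_n(\hat{\boldsymbol u}^m(\lambda_n))\le2\log n+1$ for every $n\ge2$, and*

$$\lim_{n\to\infty}\frac{\inf_{\hat{\boldsymbol u}}\rho_n(\hat{\boldsymbol u})}{2\log n}=1,$$

*where the infimum is over all estimators based on $\varepsilon_1,\dots,\varepsilon_n$.*

The lower bound uses a sparse two-point prior, a device taken from Donoho et al. (1992) and Donoho and Johnstone (1994). It is included to make the optimality statement self-contained and plays no part in the proof of Theorem 2.

## 4 Conclusions

The error of the normal-exponential conditional mode is the smaller of the true inefficiency and the threshold plus the noise. This fact and the inequality $x^2/2\le e^x$ for $x\ge0$ prove HJY's risk bound, with a smaller leading factor and a smaller remainder. Under independent normal noise and the threshold $\lambda_n$, the leading factor is asymptotically optimal over nonnegative inefficiencies. Like HJY's theorem, these results do not account for the estimation of $\beta$, $\sigma_u$ or $\sigma_v$.

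## Appendix

### Proof of Theorem 1

Write $v=\sigma_vZ$, and fix the values of $Z$ and of $u>0$. Since $u>0$ almost surely, pointwise limits give both the conditional and the unconditional statements.

*Case I: $\sigma_v\to0$.* In both models $(1-c)/\sigma_v\to0$ and $\lambda/\sigma_v\to0$. By (6),

$$\frac{u-\hat u^m}{\sigma_v}=\frac{1-c}{\sigma_v}\,u+c\min\Big(\frac u{\sigma_v},\ \frac\lambda{\sigma_v}+Z\Big)\to Z.$$

As $Z$ is symmetric, this proves parts 1 and 2.

*Case II: $\sigma_v\to\infty$.* In the NE model, $\hat u^m=[u-\sigma_v(Z+\sigma_v/\sigma_u)]_+$ is eventually zero. In the NHN model,

$$\frac{\sigma_v}{\sigma_u^2}\,\hat u^m=\frac{\sigma_v^2}{\sigma^2}\Big[\frac u{\sigma_v}-Z\Big]_+\to[-Z]_+.$$

This proves parts 3 and 4. ∎

### Proof of Theorem 2

Drop the firm index, and put $w=\lambda+v$ and $s=\lambda/\sigma_v^2$. Since $\hat u^m=[u-w]_+$,

$$(u-\hat u^m)^2=\{\min(u,w)\}^2\le\min(u^2,w^2)+2s^{-2}e^{-sw}. \tag{10}$$

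Indeed, if $w\ge0$, the left side equals the first term on the right. If $w<0$, it equals $w^2$, which is at most the second term because $x^2/2\le e^x$ at $x=-sw>0$.

Now take expectations in (10). We have

$$E\min(u^2,w^2)\le\min(u^2,Ew^2)=\min(u^2,\lambda^2+\sigma_v^2),\qquad Ee^{-sw}=e^{-s\lambda+s^2\sigma_v^2/2}=e^{-\lambda^2/(2\sigma_v^2)},$$

and summing over firms gives (7).

At $\lambda=\lambda_n$, we have $\lambda^2+\sigma_v^2=(2\log n+1)\sigma_v^2$ and the last term of (7) equals $\sigma_v^2/\log n$, which gives (8). Finally, (8) implies (3), because for $n\ge2$

$$\Big(2\log n+\frac32\Big)\kappa_n(\log n)^{-3/2}\ge\frac{10\,\sigma_v^2}{(\pi\log n)^{1/2}}\ge\frac{\sigma_v^2}{\log n}.\qquad ∎$$

### Proof of Theorem 3

The upper bound follows from (8), since $1/\log n\le2\log n+1$ for $n\ge2$.

For the lower bound, rescale so that $\sigma_v=1$, and put $x_i=-\varepsilon_i\sim N(u_i,1)$. Fix $b>0$ and take $n$ so large that $t=(2\log n)^{1/2}>b$. Draw the $u_i$ independently of each other and of the noise, equal to $\mu=t-b$ with probability $p=b/(n+b)$ and to $0$ otherwise. Under this prior the denominator in (9) has mean at most $1+np$. Hence every estimator satisfies

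$$E\sum_{i=1}^n(\hat u_i-u_i)^2\le(1+np)\,\rho_n(\hat{\boldsymbol u}), \tag{11}$$

where $E$ now averages over the prior as well as the noise.

By independence, the probability $q_i$ that $u_i=\mu$, given all the data, depends only on $x_i$. When $x_i\le t$, Bayes' rule and the identity $\mu t-\mu^2/2=\log n-b^2/2$ give

$$\frac{q_i}{1-q_i}=\frac bn\,e^{\mu x_i-\mu^2/2}\le be^{-b^2/2}.$$

The event $x_i\le t$ has probability $\Phi(b)$ given $u_i=\mu$, where $\Phi$ is the standard normal distribution function. Mean squared error is at least the expected posterior variance, so

$$E(\hat u_i-u_i)^2\ge\mu^2E[q_i(1-q_i)]=\mu^2E[\mathbf 1\{u_i=\mu\}(1-q_i)]\ge\frac{\mu^2p\,\Phi(b)}{1+be^{-b^2/2}}.$$

Substitute this into (11). As $n\to\infty$, we have $np\to b$ and $\mu^2/(2\log n)\to1$, so

$$\liminf_{n\to\infty}\frac{\inf_{\hat{\boldsymbol u}}\rho_n(\hat{\boldsymbol u})}{2\log n}\ge\frac b{1+b}\cdot\frac{\Phi(b)}{1+be^{-b^2/2}}.$$

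The right side tends to $1$ as $b\to\infty$. ∎
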